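\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{adjustbox,xspace}
\usepackage[colorlinks=true]{hyperref}
\usepackage[capitalize]{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\congest}{\ensuremath{\mathsf{CONGEST}}\xspace}
\newcommand{\local}{\ensuremath{\mathsf{LOCAL}}\xspace}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\load}{\operatorname{load}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Search}{\textsc{Walk-Search}\xspace}
\renewcommand{\paragraph}[1]{\vspace{0.15cm}\noindent{\bf #1}:}

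\begin{document}
\title{$(1-\epsilon)$-Approximate Weighted Linear Matchoids of Bounded Rank in Distributed, Parallel, and Semi-Streaming Settings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the matchoid problem, every vertex of a weighted graph carries a matroid on its incident edges, and we seek a heaviest edge set that is independent at every vertex. Matroids of rank one give maximum weighted matching, for which Huang and Su obtained a $(1-\epsilon)$-approximation in $\poly(1/\epsilon,\log n)$ \congest rounds. We prove that the same is possible for all linear matroids of rank at most $r$, at a cost polynomial in $r$. This is weighted linear matroid parity for block diagonal matrices with at most $r$ rows per block.

Given representations over a finite field of polynomial size and polynomially bounded weights, we compute a $(1-\epsilon)$-approximation deterministically in $\poly(r,1/\epsilon,\log n)$ \congest rounds, on any graph. We also obtain a randomized parallel algorithm with $\poly(r,1/\epsilon,\log n)$ span and $m\cdot\poly(r,1/\epsilon,\log n)$ work, and a semi-streaming algorithm with $\poly(r,1/\epsilon)$ passes. To our knowledge, no fully polynomial approximation scheme with nearly linear running time was known for this problem, even sequentially and for $r=3$.

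The algorithm has no blossoms. Vertices store a few short alternating walks and improve them under congestion prices. An algebraic local-to-global theorem shows that when few local improvements remain, the current solution is nearly optimal.
\end{abstract}

\section{Introduction}

The matchoid problem~\cite{Jen74} is a classical common generalization of matching and matroid intersection. We study its linear version. The input is a multigraph $G=(V,E)$, possibly with loops, with weights $w:E\to\{1,\dots,W\}$. Every edge has a vector of $\FF^r$ at each of its two ends, where $\FF$ is a field. A set $X\subseteq E$ is a \emph{solution} if, at every vertex, the vectors of the edge ends of $X$ are linearly independent. The \emph{rank-$r$ linear matchoid problem} asks for a solution of maximum weight $\OPT$. Let $n=|V|$ and $m=|E|$. We assume throughout that $\FF$ is finite and that $m$, $W$ and $|\FF|$ are polynomial in $n$.

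The case $r=1$ is maximum weighted matching. A single vertex with loops gives weighted linear matroid parity in rank $r$. In between, the problem models a network in which a node can serve several links at once, provided that their signals are linearly independent.

In the \congest model the graph is also the communication network, and each link carries $O(\log n)$ bits per round. The \local model drops the limit on the message size. Huang and Su~\cite{HS23}, building on~\cite{DP14,FMU22}, showed that weighted matching can be $(1-\epsilon)$-approximated in $\poly(1/\epsilon,\log n)$ \congest rounds. They also gave a work-efficient parallel algorithm and a semi-streaming algorithm with $\poly(1/\epsilon)$ passes. As they observe, few classical optimization problems can be solved in \congest without paying for the diameter of the network. This raises the question of whether their theorem is special to matching, or belongs to the larger theory of matroid parity. The known results fall into three groups (see \cref{table}).

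\begin{table}[ht]\centering
\caption{Results on matching and its matroidal generalizations. Here $R$ is the rank of the whole matroid, which can be $nr$ for a matchoid.}\label{table}
\begin{adjustbox}{max width=\textwidth}
\begin{tabular}{|l|l|l|l|l|}\hline
Citation & Problem & Ratio & Complexity & Model\\\hline
\cite{DP14} & weighted matching & $1-\epsilon$ & $O(m\epsilon^{-1}\log\epsilon^{-1})$ & sequential\\
\cite{HS23} & weighted matching & $1-\epsilon$ & $\poly(1/\epsilon,\log n)$ & \congest, PRAM\\
\cite{IKY25} & unweighted matching & $1-\epsilon$ & $\tilde O(\epsilon^{-4})$ & \congest\\
\cite{Che26} & weighted matching & $1-\epsilon$ & $O(\epsilon^{-2}\log\epsilon^{-1})$ & semi-streaming\\\hline
\cite{CLL14} & unweighted linear parity & exact & $O(mR^{\omega-1})$ & sequential\\
\cite{IK22} & weighted linear parity & exact & $O(m^3R)$ & sequential\\
\cite{Ter26} & unweighted graphic parity & $1-\epsilon$ & $\tilde O((m+R^2)/\epsilon)$ & sequential\\
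\cite{Set26} & weighted parity, any matroid & $1-\epsilon$ & $m^{O(1/\epsilon)}$ & sequential\\\hline
\cite{GKM17,RG20} & packing problems & $1-\epsilon$ & $\poly(1/\epsilon,\log n)$ & \local\\\hline
{\bf this paper} & weighted rank-$r$ linear matchoid & $1-\epsilon$ & $\poly(r,1/\epsilon,\log n)$ & \congest, PRAM\\
 & & & $m\cdot\poly(r,1/\epsilon,\log n)$ & sequential\\
 & & & $\poly(r,1/\epsilon)$ & semi-streaming\\\hline
\end{tabular}
\end{adjustbox}
\end{table}

\begin{itemize}[leftmargin=*]
\item Algorithms for matching. These are fast in all of the above models. Parity problems on gammoids reduce to matching~\cite{TLV84}, but already in rank three there are linear matroids that are not gammoids, such as the cycle matroid of $K_4$.
\item Algorithms for matroid parity. Lov\'asz~\cite{Lov80} solved the unweighted linear case. The weighted case was solved more than three decades later, by Iwata and Kobayashi~\cite{IK22} and independently by Pap. The bounds for parity in \cref{table} are at least quadratic on sparse instances.
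\item Algorithms with large messages. In \local, one can collect clusters of radius $\poly(1/\epsilon,\log n)$ and solve them exactly~\cite{GKM17,RG20}. A cluster may be the entire graph, so this gives neither a \congest algorithm nor a fast sequential one.
\end{itemize}

We answer the question for every family of linear constraints of small rank. No assumption is made on the degrees or the diameter of the graph.

\begin{theorem}\label{thm:congest}
A $(1-\epsilon)$-approximate solution of the rank-$r$ linear matchoid problem can be computed deterministically in $\poly(r,1/\epsilon,\log n)$ rounds of \congest.
\end{theorem}

\begin{theorem}\label{thm:pram}
A $(1-\epsilon)$-approximate solution of the rank-$r$ linear matchoid problem can be computed with high probability on a \textsf{CREW PRAM} with $\poly(r,1/\epsilon,\log n)$ span and $m\cdot\poly(r,1/\epsilon,\log n)$ work.
\end{theorem}

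\Cref{thm:pram} is false for general matroids given by independence oracles. For unit weights, one vertex and $\epsilon<2/r$, it would solve matroid parity exactly, and this takes exponentially many queries~\cite{Lov80,JK82}.

\paragraph{Semi-Streaming Model} Here the edges arrive in a stream together with their vectors. The number of passes can be made independent of $n$ and $W$.

\begin{theorem}\label{thm:stream}
A $(1-\epsilon)$-approximate solution of the rank-$r$ linear matchoid problem can be computed deterministically with $\poly(r,1/\epsilon)$ passes and $n\log(2W)\cdot\poly(r,1/\epsilon)$ words of memory.
\end{theorem}

In \cref{thm:congest,thm:stream} the local computation uses exhaustive search. It takes polynomial time if randomization is allowed. \Cref{thm:pram} also applies to matroids of large rank that have small separators, with an additive error.

\begin{corollary}\label{cor:planar}
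Let the edges of an $n$-vertex planar multigraph be grouped arbitrarily into $m$ pairs with weights in $\{1,\dots,W\}$. In $(m+n)\cdot\poly(1/\epsilon,\log n)$ time we can find, with high probability, a set of pairs that forms a forest and whose weight is within $\epsilon nW$ of the maximum.
\end{corollary}

Our polynomials have large degree, and for $r=1$ they do not compete with~\cite{IKY25,Che26}. We also do not remove the dependence on $r$. In particular, we do not obtain a nearly linear time scheme for graphic matroid parity on general graphs.

\subsection{Related Works and Other Approaches}

\begin{itemize}[leftmargin=*]
\item The primal-dual approach. The algorithm of~\cite{HS23} keeps the blossoms of~\cite{DP14} small by giving up a few edges and vertices, as the search of~\cite{FMU22} does. We also give up a small vertex set, though only in the analysis. For linear parity, blossoms come with auxiliary vectors that are not part of the input~\cite{GS86,IK22}, and we do not know how to maintain them locally. Hamada and Iwata~\cite{HI26} recently gave a shortest augmenting path algorithm for linear parity.
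\item Short augmentations. Trying all small exchanges gives approximation schemes for matching~\cite{HV06} and for matroid parity~\cite{LSV13}. Even in bounded degree, the number of exchanges is exponential in $1/\epsilon$.
\item The algebraic approach. Lov\'asz~\cite{Lov79} expressed linear parity through a skew-symmetric matrix of indeterminates, and weights can be placed in the exponent of a further variable~\cite{CGM92,IK22}. We use this formulation. Our algorithm evaluates it only on subgraphs with $\poly(r,1/\epsilon,\log W)$ vertices.
\end{itemize}

We also use Rosenthal's potential for congestion games~\cite{Ros73}, the isolation lemma of Klivans and Spielman~\cite{KS01}, and the weight reduction of Gupta and Peng~\cite{GP13}.

\subsection{Technique Overview}

We repeatedly improve a solution $X$ by many disjoint augmentations. Let $T$ be the matrix that sums all alternating walks, with one variable for each edge. By skew-symmetry, many illegal walks cancel in $T$, for example those that go around a blossom and return along its stem. It is enough to find cheap monomials of $T$, or to show that there are none.

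A global search for the cheapest monomials is of little use, because they may all pass through a few vertices. Instead, each edge of $X$ stores one cheap walk through itself, and each vertex stores a few cheap walks that end there. Vertices charge a price proportional to the number of stored walks that use them. As a result, every stored walk meets few others. A \emph{test} takes a union of nearby stored walks, which is a small graph, and looks inside it for an augmentation or a cheaper walk. A potential function bounds the number of cheaper walks that can be found. So either we find many augmentations, or at some moment all failing tests are covered by a small vertex set.

The main difficulty is to draw a global conclusion in the second case. For shortest paths, one would compare an unknown walk with the stored labels one edge at a time. This fails here, since the extension of a stored walk may cancel while the unknown walk survives. Our key observation (\cref{lem:disjoint}) is that almost no cancellation is possible between two edges whose stored walks are \emph{vertex-disjoint}. The proof is a $4\times4$ determinant. We therefore cut the unknown walk only at edges whose stored walks avoid those of the neighboring cut points. Each piece is then controlled by the tests, and the errors of the pieces only add up.

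\paragraph{Organization} \Cref{sec:prelim} sets up the algebra. \Cref{sec:framework} reduces the problem to a search at one weight scale, and \cref{sec:search} describes that search. \Cref{sec:global} proves the local-to-global theorem. \Cref{sec:impl} gives the implementations.

\section{Preliminaries and Assumptions}\label{sec:prelim}

We assume that $G$ has no isolated vertex, that $1/\epsilon\ge2$ is an integer, and that $r$, $W$ and $\epsilon$ are known to all vertices. Fix a solution $X$.

\paragraph{Elements} At every vertex $v$, extend the vectors of $X$ to a basis $I_v$ of $\FF^r$. The members of the disjoint union $I=\bigcup_vI_v$ are called \emph{elements}. Every edge $j\in X$ \emph{owns} two elements, and $I(Y)$ is the set of elements owned by $Y\subseteq X$. For an element $s$, let $w(s)$ be the weight of its owner, or $0$ if it has none. For $e\notin X$, let $a_e,b_e\in\FF^I$ be the coordinates of the two vectors of $e$. Each of them is supported on the elements of one vertex.

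\paragraph{Augmentations and Swaps} An \emph{augmentation} is a pair $N\subseteq E\setminus X$, $Y'\subseteq X$ such that $(X\setminus Y')\cup N$ is a solution. Its \emph{gain} is $w(N)-w(Y')$. Augmentations whose sets $N$ are vertex-disjoint can be applied together, and the weight grows by at least the sum of their gains.

A \emph{swap} is a triple $(Y,S,N)$ with $Y\subseteq X$, $S\subseteq I\setminus I(Y)$ and $N\subseteq E\setminus X$, such that the vectors $a_e,b_e$ for $e\in N$, restricted to the rows $I(Y)\cup S$, form a nonsingular square matrix. This says that replacing $I(Y)\cup S$ by the vectors of $N$ gives a basis at every vertex. Removing $Y$ and the owners of $S$ therefore gives an augmentation with gain at least $w(N)-w(Y)-w(S)$.

\paragraph{Walks} Take a variable $x_e$ for every edge, and let $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. For $j\in X$, let $B_j$ be the matrix $x_jJ$ placed on the two elements of $j$. Define the $I\times I$ matrices
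\[
A=\sum_{e\notin X}x_e(a_eb_e^\top-b_ea_e^\top),\qquad B=\sum_{j\in X}B_j,\qquad O=\sum_{i\ge0}(BA)^i,\qquad T=AO .
\]
Their entries are formal power series, and $A$, $B$, $T$ are skew-symmetric with zero diagonal. A subscript $j\in X$ stands for the two elements of $j$.

A \emph{walk} from $s$ to $s'$ is an exponent vector $\alpha$ such that $x^\alpha$ has a nonzero coefficient in $T_{ss'}$. We write $|\alpha|$ for its degree and count its edges with multiplicity. These edges can be ordered into a walk in $G$ from the vertex of $s$ to the vertex of $s'$ that alternates between $E\setminus X$ and $X$, and begins and ends outside $X$. The coefficient of $x^\alpha$ depends only on the edges of $\alpha$.

\begin{lemma}\label{lem:pf}
For every $S\subseteq I$ of even size there is a multilinear polynomial $p_S$ whose monomials are exactly the products $\prod_{e\in Y\cup N}x_e$ over the swaps $(Y,S,N)$. Moreover, $p_\emptyset$ has constant term $1$, and
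\[
p_\emptyset^2=\det(\Id-AB),\qquad p_\emptyset\cdot\Pf T_{SS}=\pm p_S .
\]
\end{lemma}
\begin{proof}
We use standard Pfaffian identities~\cite{Mur00,IW95}. Let $P=I(X)$. Let $M$ be the submatrix of $A$ indexed by the disjoint union of $P$ and $S$, with $B_{PP}^{-1}$ subtracted from its $P\times P$ block. Put $p_S=\pm\Pf M\prod_{j\in X}x_j$. Expanding along the blocks of $B_{PP}^{-1}$ gives
\[
p_S=\sum_{Y\subseteq X}\pm\prod_{j\in Y}x_j\cdot\Pf A[I(Y)\sqcup S].
\]
A term vanishes if $S$ meets $I(Y)$. Otherwise, by the minor summation formula, its Pfaffian is the sum over $N$ of $\pm\prod_{e\in N}x_e$ times the determinant in the definition of a swap. The Schur complement of the $P\times P$ block of $M$ is $A_{SS}+A_{SP}(B_{PP}^{-1}-A_{PP})^{-1}A_{PS}=T_{SS}$, which gives the second identity. The first is $\det M=(\Pf M)^2$ for $S=\emptyset$.
\end{proof}

\paragraph{Valuations} Given rational edge costs $c_e$, we substitute $t^{c_e}x_e$ for $x_e$. Let $\val f$ be the least exponent of $t$ in $f$, with $\val0=\infty$. For a matrix, take the minimum over its entries. All exponents will have a common denominator. The series with $\val f>-\infty$ are then Laurent series in a root of $t$ over $\FF[[x]]$. On them, $\val(fg)=\val f+\val g$, so $\val$ extends to quotients. Setting variables to zero in a power series does not decrease $\val$.

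\paragraph{Parameters} Let $q=\lceil\log_2W\rceil+1$. The \emph{scales} are $1,2,4,\dots,2^{q-1}$. Put
\[
L=\frac{16}{\epsilon},\qquad K=80qL^2,\qquad \gamma=\frac{\epsilon}{2rq},\qquad \eta=\frac{\gamma}{24r(K+2)^2}.
\]
A quantity is \emph{small} if it is bounded by a fixed polynomial in $r$, $1/\epsilon$ and $q$.

\section{The Scaling Framework}\label{sec:framework}

Let $\ell_j=w_j$ for $j\in X$ and $\ell_e=-w_e$ for $e\notin X$. A walk \emph{avoids} a vertex set if none of its edges has an endpoint in it.

\begin{definition}\label{def:cert}
A \emph{$\sigma$-certificate} for $X$ is a set $F\subseteq V$ with $|F|\le\gamma\,\OPT/\sigma$ and the following property. If $w(s),w(s')\le\sigma$, and a walk $\alpha$ from $s$ to $s'$ avoids $F$ and has only edges of weight at most $\sigma$, then
\[
\ell\cdot\alpha+w(s)+w(s')\ \ge\ -20|\alpha|\sigma/K .
\]
\end{definition}

Certificates appear only in the analysis. The next two sections prove the following theorem.

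\begin{theorem}\label{thm:search}
There are small integers $D$ and $\rho$ such that \Search$(X,\sigma)$ returns a list of augmentations with these properties.
\begin{enumerate}[(1),itemsep=0pt]
\item Each has gain at least $\sigma/K$. Its new edges lie in a connected subgraph with at most $D$ vertices, called its \emph{support}.
\item Every vertex lies in the supports of at most $\rho$ entries.
\item If the list has fewer than $\OPT/\sigma$ entries, then $X$ has a $\sigma$-certificate.
\end{enumerate}
\end{theorem}

\begin{algorithm}[ht]
\caption{The scaling framework}\label{alg:main}
\begin{algorithmic}[1]\small
\State $X\gets\emptyset$.
\For{$K\rho D$ phases}
\State Run \Search$(X,\sigma)$ for every scale $\sigma$.
\For{each scale, from the largest to the smallest}
\State Select a maximal set of entries of its list, keeping all supports selected in this phase disjoint.
\EndFor
\State Apply the selected augmentations to $X$.
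\EndFor
\State\Return $X$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:approx}
If $X$ has a $\sigma$-certificate $F_\sigma$ for every scale $\sigma$, then $w(X)\ge(1-\epsilon)\OPT$.
\end{lemma}
\begin{proof}
Let $X^*$ be an optimal solution. Let $N$ consist of the edges $e\in X^*\setminus X$ that have no endpoint in $F_\sigma$ for any $\sigma\ge w_e$. Since $X^*$ has at most $r$ edges at a vertex,
\begin{equation}\label{eq:loss}
w(N)+w(X\cap X^*)\ge\OPT-\sum_\sigma r\sigma|F_\sigma|\ge(1-\epsilon/2)\OPT .
\end{equation}
Set $x_e=0$ for all $e\notin X\cup N$. We first show that every walk $\alpha$ from $s$ to $s'$ satisfies
\begin{equation}\label{eq:allwalks}
\ell\cdot\alpha+w(s)+w(s')\ge-\frac4L\bigl(w\cdot\alpha+w(s)+w(s')\bigr).
\end{equation}

The \emph{class} of an edge is the least scale that is at least its weight. Call $\alpha$ \emph{short} if it has fewer than $L$ edges of $X$ from each class. Then $|\alpha|\le2qL$. Let $\sigma$ be the least scale that bounds $w(s)$, $w(s')$ and the weights in $\alpha$. Every vertex of $\alpha$ is an endpoint of one of its edges in $N$, so $\alpha$ avoids $F_\sigma$. Also $\sigma\le2(w\cdot\alpha+w(s)+w(s'))$. By the choice of $K$, short walks satisfy \eqref{eq:allwalks} with $1/L$ in place of $4/L$.

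Let $T^{\rm sh}$ be the part of $T$ with short monomials. Let $T^{[j]}$ be the part of $T^{\rm sh}$ with exactly $L-1$ edges of $X$ from the class of $j$. Cutting each product $ABA\cdots A$ at the first place where its monomial stops being short gives
\[
T=T^{\rm sh}+\sum_{j\in X}T^{[j]}B_jT .
\]
Hence every walk $\alpha$ is composed of short walks $\alpha_0,\dots,\alpha_k$ joined by edges $j_1,\dots,j_k\in X$, where $\alpha_{i-1}$ has $L-1$ edges from the class of $j_i$. Thus $\omega=\sum_iw_{j_i}$ is at most $2(w\cdot\alpha)/L$. Each $j_i$ owns an end of two of the short walks. Summing their inequalities gives
\[
\ell\cdot\alpha+\omega+w(s)+w(s')\ge-\tfrac1L\bigl(w\cdot\alpha+\omega+w(s)+w(s')\bigr),
\]
and \eqref{eq:allwalks} follows.

Now let $\theta=4/L=\epsilon/4$ and take valuations for the costs $\ell+\theta w$. By \eqref{eq:allwalks}, $\val T_{ss'}\ge-(1+\theta)(w(s)+w(s'))$. The matrices $(AB)^iA$ are the homogeneous parts of $T$, so $\val(AB)^i$ is bounded below independently of $i$. Extend $\val$ to a field that contains the eigenvalues of $AB$. Every eigenvalue then has nonnegative valuation, and so do $\det(\Id-AB)$ and $p_\emptyset$. By \cref{lem:pf}, $\val p_S\ge-(1+\theta)w(S)$ for all $S$. So every swap $(Y,S,N)$ satisfies $(1+\theta)(w(Y)+w(S))\ge(1-\theta)w(N)$.

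At each vertex, extend the vectors of $N\cup(X\cap X^*)$ to a basis by adding elements. Let $Y$ be the set of edges of $X$ with both elements unused, and let $S$ be the set of the other unused elements. Then $(Y,S,N)$ is a swap and $w(Y)+w(S)\le w(X\setminus X^*)$. Hence $w(X\setminus X^*)\ge(1-\epsilon/2)w(N)$, and \eqref{eq:loss} completes the proof.
\end{proof}

\begin{lemma}\label{lem:main}
\Cref{alg:main} returns a solution of weight at least $(1-\epsilon)\OPT$.
\end{lemma}
\begin{proof}
The weight never decreases. Suppose that a phase starts with $w(X)<(1-\epsilon)\OPT$. By \cref{thm:search} and \cref{lem:approx}, the list of some scale $\sigma$ has at least $\OPT/\sigma$ entries. Each of them meets the support of a selected entry of scale at least $\sigma$, and one support meets at most $\rho D$ of them. So the phase gains at least $\OPT/(K\rho D)$. If this happens in every phase, the final weight is $\OPT$.
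\end{proof}

\section{The Walk Search}\label{sec:search}

Fix $X$ and $\sigma$, and put $\mu=\OPT/\sigma$. An edge $j\in X$ is \emph{heavy} if $w_j>\sigma$, \emph{light} if $w_j\le\sigma/K$, and \emph{active} otherwise. An edge outside $X$ is \emph{spare} if its weight is at most $\sigma$. We keep only the active and spare edges and set the other variables to zero. We drop the elements of heavy edges from $I$, and we keep those of light edges.

For each element $h$ of an active edge, we add a new coordinate $h'$ at the same vertex, as an element without an owner. We also add a \emph{dummy} loop outside $X$, of weight $0$, whose vectors are the unit vectors of $h$ and $h'$. It lets a walk end by removing the owner of $h$. A swap that uses dummies still gives an augmentation once the dummies are discarded.

A subgraph $H$ is understood to contain all elements and dummies at its vertices. To evaluate a series \emph{in $H$} is to set the variables outside $H$ to zero.

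\paragraph{Costs} The \emph{base costs} are $\hat c_j=\lceil Kw_j/\sigma\rceil$ for active edges, $\hat c_e=-\lfloor Kw_e/\sigma\rfloor$ for spare edges, $0$ for dummies, and $\kappa(s)=\lceil Kw(s)/\sigma\rceil\le K$ for elements. A swap $(Y,S,N)$ is \emph{improving} if $|S|\in\{0,2\}$ and $\hat c(Y)+\hat c(N)+\kappa(S)<0$. Its gain is then at least $\sigma/K$.

The algorithm stores a collection of walks. Let $\load(v)$ be the number of ends of spare edges at $v$, summed over the stored walks. The \emph{costs} are
\[
c_j=\hat c_j+1\ \text{ for active }j,\qquad c_e=\hat c_e+\eta\,(\load(u)+\load(v))\ \text{ for spare }e=uv,
\]
and $0$ for dummies. A walk $\alpha$ from $s$ to $s'$ has cost $c\cdot\alpha+\kappa(s)+\kappa(s')$.

A \emph{half-walk} from an element $s$ to a vertex $v$ is an exponent vector $\alpha$ such that the coefficient $f\in\FF^{I_v}$ of $x^\alpha$ in $O_{I_v,s}$ is nonzero. We call $f$ its \emph{vector}. Its cost is $c\cdot\alpha+\kappa(s)$. Base costs of walks and half-walks are defined in the same way with $\hat c$. Stored half-walks count as stored walks.

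\paragraph{Slots} Walks are stored in two kinds of slots. Each slot has a set of \emph{candidates} that may replace its content.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item Every active edge $j$ has one slot, kept at an endpoint $o(j)$. Its candidates are the walks with $\alpha_j=1$. Initially it holds the walk made of $j$ and its two dummies.
\item Every vertex $v$ has $|I_v|\le2r$ slots. They hold half-walks to $v$ whose vectors form a basis of $\FF^{I_v}$. The candidates for one slot are the half-walks to $v$ whose vector is outside the span of the other slots. Initially the slots hold the half-walks $\alpha=0$ from the elements $s\in I_v$.
\end{itemize}
Every slot always has a candidate of the initial kind, and its cost is at most $K+1$.

\paragraph{Tests} Let $U_v$ be the connected subgraph formed by $v$ and the walks stored at $v$. The \emph{overlap graph} $\Gamma$ on $V$ joins $u$ and $v$ if $U_u$ and $U_v$ share a vertex. The \emph{region} $R_u$ is the union of $V(U_v)$ over all $v$ within distance $6$ of $u$ in $\Gamma$.

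For every vertex $u$ there is a test with the graph $G[R_u]$, for which we put $v=v'=u$. For every $v\in R_u$ and every spare edge $e=vv'$, there is also a test with the graph
\[
H(u,v,e)=G[R_u]\cup\{e\}\cup U_{v'} .
\]
We call $u$ the \emph{center} and $v'$ the \emph{far end} of the test.

\begin{definition}
A subgraph $H$ is \emph{clean} if it contains no improving swap. It is \emph{stable} if it is clean and, for every $v$ with $U_v\subseteq H$, no slot at $v$ has a candidate in $H$ that is cheaper than its content by more than $1$. A test \emph{fails} if its graph is not stable.
\end{definition}

\begin{algorithm}[ht]
\caption{\Search$(X,\sigma)$}\label{alg:search}
\begin{algorithmic}[1]\small
\State Initialize the slots and an empty list.
\For{$\rho=96rK(K+1)D/\gamma$ iterations}
\State Form the bipartite graph in which each failing test joins a left node $(u,v)$ to a right node $v'$.
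\State Compute a maximal matching $\mathcal M$ in this graph.
\State Choose a maximal set $\mathcal F\subseteq\mathcal M$ of tests with vertex-disjoint graphs.
\For{each graph $H$ of a test in $\mathcal F$, in parallel}
\If{$H$ is not clean} add an improving swap of $H$ to the list, with support $H$.
\Else{} take one slot that violates stability and give it its cheapest candidate in $H$.
\EndIf
\EndFor
\EndFor
\State\Return the list.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of \cref{alg:search}}

\begin{lemma}\label{lem:clean}
In a clean graph, all walks and half-walks have nonnegative base cost.
\end{lemma}
\begin{proof}
For walks, this follows from $T_{ss'}=\pm p_{\{s,s'\}}/p_\emptyset$ by expanding $1/p_\emptyset$ as a geometric series. For a half-walk $\alpha\ne0$, use $O=\Id+BT$. The half-walk consists of an active edge $j$ and a walk from $s$ to an element $h$ of $j$. Since $\hat c_j=\kappa(h)$, it has the same base cost as that walk.
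\end{proof}

\begin{lemma}\label{lem:size}
Every stored walk has nonnegative base cost, at most $K+1$ active edges, and at most $K+2$ other edges. There is a small $D$ such that every test graph has at most $D$ vertices, every vertex lies in at most $D$ regions, and the graph of a test in $\mathcal M$ meets the graphs of fewer than $D$ other tests in $\mathcal M$.
\end{lemma}
\begin{proof}
A walk that enters a slot has cost at most $K+1$ at that time. By \cref{lem:clean} its base cost is nonnegative. So it has at most $K+1$ active edges, and the endpoints of its spare edges have load at most $(K+1)/\eta$. In one iteration a vertex receives at most one new walk. Hence loads never exceed $(K+1)/\eta+2(K+2)$.

A dummy can only be the first or last edge of a walk. So every vertex of $U_v$ is equal, or joined by an edge of $X$, either to $v$ or to an endpoint of a spare edge of $U_v$. Degrees in $X$ are at most $r$ and loads are small, so every vertex lies in a small number of the graphs $U_v$. These graphs are small too. Therefore $\Gamma$ has small degree, regions are small, and every vertex lies in a small number of regions. Finally, a vertex $u$ is the center of at most $|R_u|$ tests in $\mathcal M$ and the far end of at most one.
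\end{proof}

\begin{lemma}\label{lem:potential}
Slots are changed at most $12rK(K+1)\mu$ times in total. At any time, at most $\gamma\mu/2$ vertices have load above $1/\eta$.
\end{lemma}
\begin{proof}
There are at most $K\mu$ active edges. Only the slots at their endpoints can hold a nonempty walk or change, and there are at most $6rK\mu$ of these. So the total load is at most $12rK(K+2)\mu$, which gives the second claim.

Let $\Phi$ be the sum, over these slots, of the base cost plus the number of active edges of the stored walk, plus $\frac\eta2\sum_v\load(v)^2$. Then $\Phi\ge0$, and initially $\Phi\le6rK(K+1)\mu$. Suppose that a replacement changes the load vector by $\Delta$. It changes $\Phi$ by the difference of the costs of the two walks plus $\frac\eta2\|\Delta\|_2^2$. This is less than $-1+4\eta(K+2)^2\le-1/2$. Simultaneous replacements are in disjoint graphs, so their effects add.
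\end{proof}

The next theorem is the core of the paper. It is proved in \cref{sec:global}.

\begin{theorem}\label{thm:global}
Consider the start of any iteration. Let $F\subseteq V$ contain the center or the far end of every failing test. Then every walk $\alpha$ that avoids $F$ has cost at least $-15|\alpha|$.
\end{theorem}

\begin{proof}[Proof of \cref{thm:search}]
Properties (1) and (2) follow from the algorithm and \cref{lem:size}. Suppose that $|\mathcal M|>\gamma\mu/4$ in every iteration. Since $|\mathcal F|\ge|\mathcal M|/D$, at least $24rK(K+1)\mu$ tests are processed. By \cref{lem:potential}, at least $\mu$ of them add an entry to the list.

Otherwise, take an iteration with $|\mathcal M|\le\gamma\mu/4$. Let $F$ consist of the centers and far ends of $\mathcal M$ and the vertices of load above $1/\eta$. Then $|F|\le\gamma\mu$, and \cref{thm:global} applies because $\mathcal M$ is maximal. Measure weights in units of $\sigma/K$. Outside $F$ we have $c_e\le\ell_e+3$ and $\kappa(s)\le w(s)+1$. So a walk as in \cref{def:cert} that has no light edge satisfies
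\[
\ell\cdot\alpha+w(s)+w(s')\ge-18|\alpha|-2\ge-20|\alpha| .
\]
With the light edges restored, the walk matrix is $\sum_i(TB_{\rm light})^iT$, where $B_{\rm light}$ is the sum of their matrices $B_j$. So a general walk is composed of walks without light edges, joined by light edges. Summing over these pieces counts the weight of each joining edge twice instead of once. The excess is at most $1$ per light edge. Hence $F$ is a $\sigma$-certificate.
\end{proof}

\section{From Local Tests to All Walks}\label{sec:global}

In this section the slots and costs are fixed, and valuations refer to $c$. For an active edge $j$, let $\tau_j\ge0$ be the cost of its stored walk, and let $s^j_1,s^j_2$ be the ends of that walk. For a nonzero vector $b$ supported on $I_v$, let $d(b)$ be the least cost of a half-walk stored at $v$ whose vector $f$ has $b^\top f\ne0$. For an element $s$, define the vector of length two
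\[
z_j(s)=t^{\kappa(s)}\,T_{js}\big|_{x_j=0}.
\]
Write $[x_j]$ for the coefficient of the first power of $x_j$. Cutting a walk at $j$ gives
\begin{equation}\label{eq:through}
[x_j]\ t^{\kappa(s)+\kappa(s')}T_{ss'}=-t^{c_j}z_j(s)^\top Jz_j(s')=-t^{c_j}\det\bigl(z_j(s),z_j(s')\bigr).
\end{equation}

\begin{lemma}\label{lem:facts}
Let $H$ be stable. The following hold in $H$ and in each of its subgraphs.
\begin{enumerate}[(a),itemsep=0pt]
\item We have $\val p_\emptyset=0$ and $\val T,\val O>-\infty$. Setting $x_j=0$ multiplies $T_{j\cdot}$, $T_{\cdot j}$ and $O_{\cdot j}$ by a scalar of valuation $0$.
\item If $U_{o(j)}\subseteq H$, then $\val\det(z_j(s),z_j(s'))\ge\tau_j-c_j-1$ for all $s,s'$. If the other edges of the stored walk of $j$ are present, then $\val\det(z_j(s_1^j),z_j(s_2^j))\le\tau_j-c_j$.
\item If $U_v\subseteq H$ and $b\neq0$ is supported on $I_v$, then $\kappa(s)+\val(b^\top O_{\cdot s})\ge d(b)-1$ for all $s$.
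\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first statement follows from cleanness, \cref{lem:clean} and $c\ge\hat c$. Let a prime denote $x_j=0$. The block $T'_{jj}$ equals $gJ$ for a scalar $g$, so $\Id-T'_{jj}B_j=\lambda\,\Id$ with $\lambda=1+gt^{c_j}x_j$. From $T=T'+T'B_jT$ and $O=O'+O'B_jT$ we get $T'_{j\cdot}=\lambda T_{j\cdot}$ and $O'_{\cdot j}=\lambda O_{\cdot j}$. Also $\Id-AB=(\Id-AB')(\Id-T'B_j)$, so $p_\emptyset^2=p_\emptyset'^{\,2}\lambda^2$ and $\val\lambda=0$.

(b) The monomials in \eqref{eq:through} give candidates for the slot of $j$, and the stored walk is one of them.

(c) Take a half-walk with vector $f$ such that $b^\top f\ne0$. Write $f=\sum_i\beta_if_i$ in the basis stored at $v$. Some $i$ has both $\beta_i\ne0$ and $b^\top f_i\ne0$. The half-walk is a candidate for slot $i$, whose content costs at least $d(b)$.
\end{proof}

\subsection{Disjoint Walks Prevent Cancellation}

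A walk that uses two edges $j$ and $y$ can visit them in either order, and stability bounds only the sum of the two contributions. The next lemma bounds each of them separately.

\begin{lemma}\label{lem:disjoint}
Let $H$ be stable, and let $j,y$ be active edges such that $U_{o(j)}$ and $U_{o(y)}$ are vertex-disjoint subgraphs of $H$. In $H$, with $x_j=x_y=0$, all elements $s,s'$ satisfy
\[
c_j+c_y+\val\bigl(z_j(s)^\top JT_{jy}Jz_y(s')\bigr)\ge\max(\tau_j,\tau_y)-5 .
\]
\end{lemma}
\begin{proof}
Let $Z$ and $Z'$ be the matrices with columns $z_j(s)$ and $z_y(s)$, where $s$ runs over the elements of $H$. We must bound $P=t^{c_j+c_y}Z^\top JT_{jy}JZ'$. Before $x_j$ and $x_y$ are set to zero, the coefficient of $x_jx_y$ in $t^{\kappa(s)+\kappa(s')}T_{ss'}$ is $-(P-P^\top)_{ss'}$. Its monomials give candidates for both slots, so
\[
\val(P-P^\top)\ge\max(\tau_j,\tau_y)-1 .
\]

Let $Z_0$ be a $2\times2$ submatrix of $Z$ whose determinant has least valuation, and put $\hat Z=Z_0^{-1}Z$. By Cramer's rule, $\val\hat Z\ge0$. Define $Z_0'$ and $\hat Z'$ in the same way. Then $P=\hat Z^\top P_0\hat Z'$ for a $2\times2$ matrix $P_0$.

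Stack $Z$ on $Z'$ and keep the four columns $s_1^j,s_2^j,s_1^y,s_2^y$. If we set all variables outside the two stored walks to zero, this matrix becomes block diagonal, because the walks are vertex-disjoint. By \cref{lem:facts}(b), its determinant then has valuation at most $(\tau_j-c_j)+(\tau_y-c_y)$. The same upper bound therefore holds before the substitution.

Let $\Omega$ be the corresponding $4\times4$ matrix formed from $\hat Z$ and $\hat Z'$. The lower bounds of \cref{lem:facts}(b) for $Z_0$ and $Z_0'$ give $\val\det\Omega\le2$. Since $\val\Omega\ge0$, we have $\val\Omega^{-1}\ge-2$. On these four rows and columns,
\[
P-P^\top=\Omega^\top\begin{pmatrix}0&P_0\\-P_0^\top&0\end{pmatrix}\Omega .
\]
Hence $\val P\ge\val P_0\ge\val(P-P^\top)-4$.
\end{proof}

We will need to remove many edges at once without paying an error for each. The next lemma allows this.

\begin{lemma}\label{lem:wronski}
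Let $\mathbb K$ be a valued field, and let the valuation of a polynomial over $\mathbb K$ be the least valuation of its coefficients. Let $f=\sum_\beta f_\beta\xi^\beta$ be multilinear in variables $\xi_i$, with $f_\beta\in\mathbb K^2$. If $\val\det(f,\partial f/\partial\xi_i)\ge\nu$ for all $i$, then $\val\det(f_\beta,f_{\beta'})\ge\nu$ for all $\beta,\beta'$.
\end{lemma}
\begin{proof}
Choose two coefficients whose determinant has the least valuation $\nu_0$. We may assume $\nu_0<\infty$. In the basis formed by these two vectors, all coefficients of $f$ have nonnegative valuation. So the two coordinates of $f$ reduce to multilinear polynomials $g,h$ over the residue field, and these are linearly independent. It suffices to show that some $g\,\partial_ih-h\,\partial_ig$ is nonzero, since then $\val\det(f,\partial_if)=\nu_0$.

Suppose that all of them vanish. This remains true after dividing $g$ and $h$ by their greatest common divisor. Then $g$ divides $\partial_ig$, so $\partial_ig=0$ for all $i$. As $g$ is multilinear, it is constant in any characteristic. So is $h$, a contradiction.
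\end{proof}

\subsection{Pieces Between Checkpoints}

A \emph{checkpoint} is an element at a vertex outside $F$, or an active edge with no endpoint in $F$. For an active edge $j$, let
\[
Q_j=\{\,y\text{ active}: U_{o(y)}\text{ and }U_{o(j)}\text{ share a vertex}\,\}.
\]
This relation is symmetric, and $Q_j$ contains all active edges of the stored walk of $j$. For an element $s$, let $Q_s=\emptyset$. Checkpoints $a,b$ are \emph{separated} if $a\notin Q_b$ and $b\notin Q_a$. A superscript $Q$ means that the variables of the active edges outside $Q$ are set to zero.

We attach a matrix to every checkpoint. For an element, $M_s=t^{\kappa(s)}$. For an edge,
\[
M_j=t^{c_j-\tau_j/2}\,J\,\bigl(z_j^{Q_j}(s_1^j),\ z_j^{Q_j}(s_2^j)\bigr).
\]
The matrix $M_j$ involves only edges of $G[R_{o(j)}]$, which is stable because $o(j)\notin F$. Its active variables belong to $Q_j\setminus\{j\}$. By \cref{lem:facts}(b), $\val\det M_j\le c_j$. Since $M_jJM_j^\top=\det(M_j)J$,
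\begin{equation}\label{eq:resolve}
B_j=\beta_j\,M_jJM_j^\top\quad\text{for a scalar }\beta_j\text{ with }\val\beta_j\ge0 .
\end{equation}

Write $f\equiv g$ if two series agree on all monomials that avoid $F$. The \emph{order} of a series is the least degree of its monomials.

\begin{lemma}\label{lem:piece}
For separated checkpoints $a,b$ there are matrices $\mathcal L_k^{ab}$ of order at least $k$ such that
\[
T_{ab}^{Q_a\cup Q_b}\equiv\sum_{k\ge1}\mathcal L^{ab}_k,\qquad \val\bigl(M_a^\top\mathcal L_k^{ab}M_b\bigr)\ge-15k .
\]
\end{lemma}
\begin{proof}
The statement is symmetric in $a$ and $b$ under transposition. In the first three cases only $\mathcal L_1$ is nonzero.

\paragraph{Case 1, two elements $s,s'$} Here $T^\emptyset_{ss'}=A_{ss'}$. Let $\mathcal L_1$ consist of its terms that avoid $F$. Each is a single edge, which lies in a stable test graph. By \cref{lem:clean}, $\val(M_s\mathcal L_1M_{s'})\ge0$.

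\paragraph{Case 2, an edge $j$ and an element $s$} Let $u=o(j)$, let $v'\notin F$ be the vertex of $s$, and take $\mathcal L_1=T_{js}^{Q_j}$. If $v'\in R_u$, this is evaluated in $G[R_u]$. Otherwise every term uses exactly one spare edge $e=vv'$ at $v'$, with $v\in R_u$. Then $\mathcal L_1$ is the sum over $e$ of its values in the stable graphs $H(u,v,e)$. In each of these graphs, \cref{lem:facts}(a) shows that the entries of $M_j^\top T^{Q_j}_{js}M_s$ are $t^{c_j-\tau_j/2}\det(z_j^{Q_j}(s_i^j),z_j^{Q_j}(s))$, up to a scalar of valuation $0$. By \cref{lem:facts}(b), their valuation is at least $\tau_j/2-1\ge-1$.

\paragraph{Case 3, two nearby edges $j,y$} Let $u=o(j)$ and $u'=o(y)$ be at distance at most $5$ in $\Gamma$. Put $Q=Q_j\cup Q_y$ and $\mathcal L_1=T^Q_{jy}$. The stable graph $G[R_u]$ contains $U_{o(g)}$ for all $g\in Q$. Let $Q'=Q\setminus\{j,y\}$, and let $Z_j$ have the columns $z_j^{Q'}(s_1^j)$ and $z_j^{Q'}(s_2^j)$. We claim that
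\begin{equation}\label{eq:compare}
M_j=t^{c_j-\tau_j/2}JZ_j\Lambda_j\quad\text{with }\val\Lambda_j\ge-5 .
\end{equation}

Take new variables $\xi_1,\xi_2$ and put $f=p_\emptyset^{Q'}Z_j(\xi_1,\xi_2)^\top$. By \cref{lem:pf}, $f$ is multilinear in $\xi_1,\xi_2$ and the $x_g$ with $g\in Q'\setminus Q_j$. We place all other variables in the ground field. By \cref{lem:facts}(b), $\val\det(f,\partial f/\partial\xi_i)\ge\tau_j-c_j-1$. By multilinearity, $\det(f,\partial f/\partial x_g)$ does not depend on $x_g$, so we evaluate it at $x_g=0$. There it equals
\[
p_\emptyset^2\sum_{i,i'}\xi_i\xi_{i'}\,t^{c_g}z_j(s_i^j)^\top JT_{jg}Jz_g(s_{i'}^j),
\]
with active set $Q'\setminus\{g\}$. Since $g\notin Q_j$, \cref{lem:disjoint} bounds its valuation below by $\tau_j-c_j-5$.

By \cref{lem:wronski}, the determinant of any two coefficients of $f$ satisfies this bound. The coefficient of the monomial $\xi_i$ is $z_j^{Q_j}(s_i^j)$ times a scalar of valuation $0$. Hence
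\[
\val\det\bigl(z_j^{Q'}(s_{i'}^j),z_j^{Q_j}(s_i^j)\bigr)\ge\tau_j-c_j-5 .
\]
The stored walk of $j$ does not use $y$, so $\val\det Z_j\le\tau_j-c_j$. Cramer's rule now gives \eqref{eq:compare}.

The same claim holds for $y$. By \cref{lem:facts}(a), $T^Q_{jy}$ is $T^{Q'}_{jy}$ times a scalar of valuation $0$. Applying \cref{lem:disjoint} to $j$ and $y$ gives
\[
\val\bigl(M_j^\top T_{jy}^QM_y\bigr)\ge\max(\tau_j,\tau_y)-5-\frac{\tau_j+\tau_y}2-10\ge-15 .
\]

\paragraph{Case 4, two distant edges $j,y$} Let $u=o(j)$ and $u'=o(y)$ be at distance more than $5$. By symmetry, assume $\tau_j\ge\tau_y$. Let $V_1$ and $V_2$ be the sets of endpoints of $Q_j$ and $Q_y$. Let $\bar V_1$ be the union of $V(U_v)$ over all $v$ within distance $2$ of $u$, and define $\bar V_2$ from $u'$. These two sets are disjoint, and $V(U_v)\subseteq\bar V_i$ for all $v\in V_i$.

A \emph{link} is a spare edge between $V_1$ and $V_2$ with no endpoint in $F$. Let $O_1$ be $O^{Q_j}$ evaluated in $G[V_1]$, and let $C_1=O_1B^{Q_j}$. Define $O_2$ and $C_2$ from $Q_y$ and $V_2$. Let $\mathcal L_k$ be the part of $T_{jy}^{Q_j\cup Q_y}$ that crosses between $V_1$ and $V_2$ exactly $k$ times, always by links. These parts sum to $T_{jy}^{Q_j\cup Q_y}$ up to $\equiv$.

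List the crossings as $e_1,\dots,e_k$, starting from $y$. Let $b_i$ be the vector of $e_i$ on the side that it leaves, and $a_i$ its vector on the side that it enters. Then $M_j^\top\mathcal L_kM_y$ is a finite sum of terms
\begin{equation}\label{eq:term}
\pm\prod_{i=1}^kt^{c_{e_i}}x_{e_i}\cdot\bigl(a_k^\top(O_1)_{\cdot j}M_j\bigr)^\top\cdot\prod_{i=1}^{k-1}b_{i+1}^\top C\,a_i\cdot\bigl(b_1^\top(O_2)_{\cdot y}M_y\bigr),
\end{equation}
where $C$ is $C_1$ or $C_2$ according to the side. We may assume that all $b_i$ are nonzero. We prove three inequalities:
\begin{align}
\val\bigl(b_1^\top(O_2)_{\cdot y}M_y\bigr)&\ge d(b_1)-\tau_y/2-1,\label{eq:first}\\
d(b_i)+c_{e_i}+\val\bigl(b_{i+1}^\top Ca_i\bigr)&\ge d(b_{i+1})-1,\label{eq:middle}\\
d(b_k)+c_{e_k}+\val\bigl(a_k^\top(O_1)_{\cdot j}M_j\bigr)&\ge\tau_j/2-1.\label{eq:last}
\end{align}

For \eqref{eq:first}, work in $G[\bar V_2]\subseteq G[R_{u'}]$ with active set $Q_y$. We have
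\[
[x_y]\ t^{\kappa(s)}O_{\cdot s}=O_{\cdot y}\big|_{x_y=0}\;t^{c_y}Jz_y(s).
\]
Take $s=s_1^y$ and $s=s_2^y$, and apply \cref{lem:facts}(a) and (c).

For \eqref{eq:middle}, suppose that $e=e_i$ goes from $v'\in V_2$ to $v\in V_1$. The other direction is symmetric. Some half-walk stored at $v'$ attains $d(b_i)$. Let $s$ be its start, and let $\phi=t^{\kappa(s)}b_i^\top O_{\cdot s}$, evaluated in $U_{v'}$. Then $\val\phi\le d(b_i)$. Let $H'$ consist of $G[\bar V_1]$ with active set $Q_j$, the edge $e$, and $U_{v'}$. It is a subgraph of $H(u,v,e)$, which is stable because $u,v'\notin F$. The edge $e$ is a bridge of $H'$, so in $H'$
\[
[x_e]\ t^{\kappa(s)}b_{i+1}^\top O_{\cdot s}=\pm t^{c_e}\,(b_{i+1}^\top C_1a_i)\,\phi .
\]
By \cref{lem:facts}(c), the left side has valuation at least $d(b_{i+1})-1$. This proves \eqref{eq:middle}.

For \eqref{eq:last}, take the same $H'$, $s$ and $\phi$ for $e=e_k$. In $H'$,
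\[
[x_e]\ z_j(s)=\pm t^{c_e}\,\bigl(a_k^\top(O_1)_{\cdot j}\bigr)^\top\big|_{x_j=0}\;\phi .
\]
Every term of $z_j(s)$ contains $x_e$. So for $i=1,2$, the $i$-th entry of $t^{c_e}\phi\,a_k^\top(O_1)_{\cdot j}M_j$ equals $[x_e]\,t^{c_j-\tau_j/2}\det(z_j(s_i^j),z_j(s))$, up to a scalar of valuation $0$. Now \eqref{eq:last} follows from \cref{lem:facts}(b).

When we add these inequalities, the values $d(b_i)$ cancel. So \eqref{eq:term} has valuation at least $(\tau_j-\tau_y)/2-(k+1)\ge-2k$.
\end{proof}

\subsection{Proof of \cref{thm:global}}

Fix an order on the active edges. Let $a,b$ be separated checkpoints. For an active edge $y\notin Q_a\cup Q_b$, let $\Pi_y$ set to zero the variables of the earlier active edges outside $Q_a\cup Q_b$. Cutting at the last use of $y$ shows that $T-T|_{x_y=0}=TB_y\,T|_{x_y=0}$. We set the active variables outside $Q_a\cup Q_b$ to zero one at a time, and obtain
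\begin{equation}\label{eq:rec}
T_{ab}\equiv T_{ab}^{Q_a\cup Q_b}+\sum_y\Pi_y\Bigl[T_{ay}\,B_y\,T_{yb}\big|_{x_y=0}\Bigr].
\end{equation}
Here $y$ runs over the edge checkpoints outside $Q_a\cup Q_b$. The omitted terms contain an edge with an endpoint in $F$. Both pairs $(a,y)$ and $(y,b)$ are separated. So we can define, by induction on $k\ge1$ and for all separated pairs,
\[
\mathcal T_k^{ab}=\mathcal L_k^{ab}+\sum_y\sum_{i=1}^{k-1}\Pi_y\Bigl[\mathcal T_i^{ay}\,B_y\,\mathcal T_{k-i}^{yb}\big|_{x_y=0}\Bigr].
\]
The matrix $\mathcal T_k^{ab}$ has order at least $k$. By \cref{lem:piece}, the sums $\sum_k\mathcal T_k^{ab}$ also satisfy \eqref{eq:rec}. That recursion determines the monomials of each degree that avoid $F$ from those of lower degree. Hence $T_{ab}\equiv\sum_k\mathcal T_k^{ab}$.

We show by induction that $\val(M_a^\top\mathcal T_k^{ab}M_b)\ge-15k$. For the term $\mathcal L_k^{ab}$, this is \cref{lem:piece}. For the other terms, note that $M_y$ and $M_b$ do not involve $x_y$. So \eqref{eq:resolve} gives
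\[
M_a^\top\,\mathcal T_i^{ay}B_y\mathcal T_{k-i}^{yb}\big|_{x_y=0}\,M_b
=\beta_y\,\bigl(M_a^\top\mathcal T_i^{ay}M_y\bigr)\,J\,\bigl(M_y^\top\mathcal T_{k-i}^{yb}M_b\bigr)\big|_{x_y=0}.
\]
The right side has valuation at least $-15i-15(k-i)$. The left side is a power series, so applying $\Pi_y$ to it keeps this bound. Moreover, $\Pi_y$ does not change $M_a$ or $M_b$, whose active variables lie in $Q_a\cup Q_b$. This completes the induction.

Finally, let $\alpha$ be a walk from $s$ to $s'$ that avoids $F$. Then $s$ and $s'$ are separated checkpoints, and $x^\alpha$ occurs in $\mathcal T_k^{ss'}$ for some $k\le|\alpha|$. Its coefficient there is a multiple of $t^{c\cdot\alpha}$ by a nonzero member of $\FF$. Therefore $\kappa(s)+c\cdot\alpha+\kappa(s')\ge-15|\alpha|$. \qed

\section{Implementation Details}\label{sec:impl}

By \cref{lem:main}, it remains to implement \cref{alg:main}. Its total number of search iterations is small and fixed in advance, so no global counting is needed.

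\subsection{Evaluating a Test}

A test graph has few vertices but may have many parallel edges. For each pair of vertices, the matrices $a_eb_e^\top-b_ea_e^\top$ of the spare edges between them span a space of dimension at most $r^2$. We keep a maximum weight basis of this space. Each discarded matrix is a combination of kept ones whose edges have no larger cost or base cost. So the full matrix $A$ arises from the reduced one by adding, to each variable, multiples of variables that are no cheaper. This cannot create a cheaper monomial. Hence it suffices to look for improving swaps and cheapest candidates in the reduced graph, which is small.

Both tasks ask for a cheapest monomial in a small number of polynomials. For cleanness, these are the $p_S$ with $|S|\le2$. For the slot of $j$, they are the $[x_j]T_{ss'}$. For a vertex slot, they are the $b^\top O_{\cdot s}$, where $b\ne0$ is supported on $I_v$ and orthogonal to the vectors of the other slots. In a clean graph, the argument of \cref{lem:size} lets us truncate these series at degree $2K+3$. Exhaustive search solves each task deterministically in small space.

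With randomization, the time is $\poly(r,1/\epsilon,\log n)$. We break ties between monomials by random secondary costs from a small range. With probability at least $1/2$ the cheapest monomial becomes unique~\cite{KS01}. For each edge $e$ in turn, we keep $x_e$ and $t$ symbolic and give the other variables random nonzero values in a sufficiently large extension of $\FF$. The result has small degree, and is computed by matrix products or by a division-free Pfaffian algorithm~\cite{MSV04}. With high probability, its lowest coefficient in $t$ shows all exponents of $x_e$ in the cheapest monomials. If there is one exponent for every $e$, we have found the monomial. Otherwise we repeat, at most $O(\log n)$ times.

\subsection{\cref{alg:main} in \textsf{CONGEST} and \textsf{CREW PRAM}}

\begin{proof}[Proof of \cref{thm:congest}]
The graphs $U_v$ are connected and small, and every vertex lies in a small number of them. So neighbors in $\Gamma$ can exchange a small number of words in a small number of rounds, by flooding these graphs. In this way $u$ learns $R_u$ and announces it to its vertices. It collects the reduced graph $G[R_u]$ with its bases, slots and loads, and sends this to all of $R_u$. Every vertex $v'$ sends the same data about $U_{v'}$ to its neighbors. Now $v$ can evaluate all tests with a left node $(u,v)$.

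Let $v$ simulate these left nodes and the right node $v$, and keep one failing test for each pair of nodes. A communication link then carries a small number of edges of the bipartite graph. A maximal matching takes $O(\log^3n)$ simulated rounds deterministically~\cite{Fis20}. The set $\mathcal F$ is a maximal independent set in a graph of degree less than $D$. It takes $O(D^2+\log^*n)$ rounds~\cite{Lin92}, each simulated by flooding the test graphs of $\mathcal M$. The selection in \cref{alg:main} is done in the same way, once for each scale.
\end{proof}

\begin{proof}[Proof of \cref{thm:pram}]
Every vertex lies in at most $D$ regions, so an iteration has $O(mD)$ tests. We assemble their reduced graphs by sorting and Gaussian elimination, and evaluate them independently. Maximal matchings and maximal independent sets take polylogarithmic span and nearly linear work with high probability~\cite{II86,Lub86}.
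\end{proof}

\begin{proof}[Proof of \cref{cor:planar}]
In nearly linear time, find a set $C$ of at most $\epsilon n$ vertices whose removal leaves components with $O(1/\epsilon^2)$ vertices~\cite{LT80}. Identify $C$ to one vertex. The new cycle matroid is a direct sum of binary matroids of rank $O(1/\epsilon^2)$. Its forests are forests of the original graph, and an original forest becomes a forest after at most $|C|$ edges are deleted. Apply \cref{thm:pram} with one vertex for each summand and one edge for each pair.
\end{proof}

\subsection{\cref{alg:main} in the Semi-Streaming Model}

\begin{proof}[Proof of \cref{thm:stream}]
We keep $X$, the slots and the lists in memory. An iteration takes two passes. The first builds the reduced graphs $G[R_u]$. The second evaluates the tests of each arriving edge and builds $\mathcal M$ greedily. This gives $\poly(r,1/\epsilon,q)$ passes and $n\cdot\poly(r,1/\epsilon,q)$ words.

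We remove $q$ from the number of passes by the reduction of~\cite{GP13}, as is done for matching in~\cite{HS23}. Let $k=1/\epsilon$, and put the weights in $[k^i,k^{i+1})$ into bucket $i$. For each residue modulo $k$, delete the buckets with that residue. For some residue this loses at most $\epsilon\,\OPT$. The other buckets form groups of consecutive buckets. At a further loss of a factor $1-\epsilon$, the weights in a group can be rounded to integers at most $k^k$, so that $q=O(k\log k)$. We solve all groups for all residues in the same passes.

For each residue, merge the solutions greedily from the heaviest group to the lightest. Suppose that a group solution $X'$ is merged into the current solution $Y$. The vectors of $X'\cup Y$ have total rank at least $2|X'|$, and each rejected edge adds at most one to the rank. So at most $2|Y|$ edges are rejected. Charge at most two of them to each edge of $Y$. Weights drop by a factor of at least $k$ from one group to the next, so an edge $y$ is charged at most $2w_y/(k-1)\le4\epsilon w_y$ in total. The best residue gives a $(1-O(\epsilon))$-approximation, and we rescale $\epsilon$.
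\end{proof}

\end{document}
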